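\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\swapnumbers
\theoremstyle{plain}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{lm}[thm]{LEMMA}
\newtheorem{prop}[thm]{PROPOSITION}
\newtheorem{cl}[thm]{COROLLARY}
\newtheorem{defi}[thm]{DEFINITION}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\id}{{\rm Id}}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Subadditivity of the Entropy by a One--Step Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Carlen and Cordero--Erausquin on the
inequality $\sum_j c_jS(a_j\cdot X)\le S(X)+D$ for the one dimensional
marginals of a random vector $X$ in $\R^n$, where $S(f)=\int f\ln f$. We obtain
the best constant, the criterion for its finiteness, and all extremizers of
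finite entropy. The proof rests on an explicit comparison. If the $a_j$ span
$\R^n$, the $c_j$ are positive with sum $n$, and the entropies are finite, then
$\sum_j c_jS(a_j\cdot X)-S(X)$ does not decrease when $X$ is replaced by the
Gaussian vector with inverse covariance $\sum_j c_je^{2S(a_j\cdot X)}a_j\otimes a_j$.
The comparison comes from one change of variables. The proof uses no heat flow,
no splitting induction, no central limit theorem, and no smoothness or moment
assumption on $X$.
\end{abstract}

\centerline{Mathematics Subject Classification Numbers: 26D15, 94A17}

\section{Introduction}

For a probability density $f$ on a measure space $(\Omega,\mu)$, let
$$S(f)=\int_\Omega f\ln f\dd\mu$$
be its entropy. The sign, opposite to Shannon's, is that of \cite{CC}. Suppose
that we are given numbers $c_1,\dots,c_m>0$ and maps $p_j$ from $\Omega$ to
measure spaces $(M_j,\nu_j)$, and write $f_{(p_j)}$ for the density of the image
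of $f\dd\mu$ under $p_j$. One may ask for the least constant $D$ in the
subadditivity inequality
\begin{equation}\label{sub}
\sum_{j=1}^m c_jS(f_{(p_j)})\le S(f)+D\ ,
\end{equation}
and for the least constant $D$ in the Brascamp--Lieb type inequality
\begin{equation}\label{bl}
\int_\Omega\prod_{j=1}^m g_j(p_j(x))^{c_j}\dd\mu(x)\le
e^D\prod_{j=1}^m\left(\int_{M_j}g_j\dd\nu_j\right)^{c_j},\qquad g_j\ge0\ .
\end{equation}

Carlen and Cordero--Erausquin \cite{CC} showed, by a brief argument with
Jensen's inequality, that the two constants agree. They then solved the first
problem completely for $\Omega=\R^n$ and $p_j(x)=a_j\cdot x$, with Lebesgue
measures. For an orthonormal basis with $c_j=1$, (\ref{sub}) is then the
classical subadditivity of the entropy. For three vectors in the plane,
(\ref{bl}) is the sharp Young inequality. Their solution
\cite[Theorems 3.1 and 3.9]{CC}, which we call the main theorem, has three parts:
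\medskip

\noindent{\it (1)} The best constant can be computed with Gaussian densities.

\noindent{\it (2)} It is finite exactly when $c=(c_1,\dots,c_m)$ lies in an
explicit polytope $K_A$.

\noindent{\it (3)} For $c\in K_A$, it is attained exactly when the vectors are
``totally reducible'' for $c$. The extremizers then consist of independent
blocks, which are Gaussian unless they are one dimensional.
\medskip

The proof in \cite{CC} first treats unit vectors with
$\sum_j c_j\,a_j\otimes a_j=\id$, by means of Fisher information and heat flow.
It reaches the interior of $K_A$ through an existence theorem of Barthe
\cite{B}, and the boundary through an inductive splitting modeled on \cite{CLL}.
The authors remark that they know no quick way of passing to the boundary.

Part {\it (1)} goes back, in the form (\ref{bl}), to Brascamp and Lieb \cite{BL},
and it has several short proofs. Barthe's transport proof \cite{B} obtains it
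together with a reverse inequality, and matches the two Gaussian constants by a
duality of quadratic forms. Lehec's proof \cite{L} uses a stochastic
representation formula and then the splitting. There are also entropic proofs by
doubling \cite{AJN}, and by Brenier's map and its regularity theory \cite{C1}.
Part {\it (3)} has required separate work. Barthe's description of the
extremizers starts from a Gaussian one. That a Gaussian extremizer exists
whenever any extremizer does is shown either by splitting \cite{CLL,CC}, or by
closure under convolution and the central limit theorem \cite{BCCT,AC}. For later
treatments of the extremizers see \cite{V,ACZ,C2,Am}. Most of these papers allow
marginals of higher dimension; like the main theorem, our proof concerns one
dimensional marginals only.

Here both {\it (1)} and the existence of a Gaussian extremizer, when there is an
extremizer at all, come from a single observation:
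\medskip

{\it Let the $a_j$ span $\R^n$, let $\sum_jc_j=n$, and let $X$ and the
$a_j\cdot X$ have finite entropy. Then the Gaussian vector with inverse
covariance $\sum_jc_je^{2S(a_j\cdot X)}a_j\otimes a_j$ gives at least as large a
value to $\sum_j c_jS(a_j\cdot X)-S(X)$ as $X$ does.}
\medskip

The reason is this. A linear map always brings us to
$\sum_jc_j\,a_j\otimes a_j=\id$. The difficulty in \cite{CC} is to make the $a_j$
unit vectors at the same time, which is not always possible. If we do not try,
the transport argument still gives a subadditivity inequality, but with the wrong
weights $c_j|a_j|^2$. We therefore choose the lengths of the $a_j$ so that all the
marginals of the given $X$ have entropy zero. Then the weights do not matter.

The tools are known. The map and the determinant bound in Lemma \ref{frame} are
those of Barthe's proof of Ball's inequality \cite{Ball,B}. Rioul \cite{R} used
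such changes of variables for entropies, and Ky \cite{Ky} keeps track of the
deficit in Barthe's argument through relative entropy. Comparison with Gaussians
of equal entropy appears in \cite{CoCo,AC}; in \cite{AC} it is deduced from a
Gaussian saturation theorem. For Gaussian $X$, our comparison is one step of the
scaling algorithm of Garg, Gurvits, Oliveira and Wigderson \cite{GGOW}; see also
\cite{BGT}. What we have not found in the literature is that the same step, with
entropies in place of variances, applies to non--Gaussian $X$ and so proves the
theorem.

Section 2 recalls the duality, with a complete proof. Section 3 proves the main
theorem; it uses nothing from Section 2 except the terminology and Jensen's
inequality (\ref{gibbs}). Section 4 records some consequences.

\section{Duality between the two inequalities}

The result and the idea of this section are from \cite{CC}. Let all the measures
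be $\sigma$--finite, and assume that the $p_j$ are measurable and pull null sets
back to null sets, so that the marginals exist. Call a probability density $f$
{\em admissible} if the entropies are defined, with $S(f)<\infty$ and
$S(f_{(p_j)})>-\infty$ for all $j$. For other densities (\ref{sub}) is trivial or
has no meaning. For admissible $f$, and for probability densities $g_j$ on $M_j$,
put
$$\F(f)=\sum_{j=1}^m c_jS(f_{(p_j)})-S(f)\ ,\qquad
Z(g_1,\dots,g_m)=\int_\Omega\prod_{j=1}^m (g_j\circ p_j)^{c_j}\dd\mu\ .$$
We use Jensen's inequality in the following form. For a probability density $f$
and $h\ge0$,
\begin{equation}\label{gibbs}
\int f\ln\frac hf\le\ln\int h
\end{equation}
whenever the left side is defined. If the two sides are finite and equal, then
$h$ is a multiple of $f$.

\begin{thm}\label{dual}
We have $\sup\F=\sup\ln Z$. Suppose that this number $D$ is finite. If
$\F(f)=D$, then the marginals of $f$ maximize $Z$, and
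$f=e^{-D}\prod_j(f_{(p_j)}\circ p_j)^{c_j}$. If $(g_1,\dots,g_m)$ maximizes $Z$,
then $f=e^{-D}\prod_j(g_j\circ p_j)^{c_j}$ has marginals $g_j$, and $\F(f)=D$
provided $f$ is admissible.
\end{thm}

\noindent{\bf Proof:} By (\ref{gibbs}),
\begin{equation}\label{one}
\F(f)=\int_\Omega f\ln\frac{\prod_j(f_{(p_j)}\circ p_j)^{c_j}}{f}\dd\mu
\le\ln Z(f_{(p_1)},\dots,f_{(p_m)})\ .
\end{equation}
Conversely, let $Z(g_1,\dots,g_m)>0$ and $h=\prod_j(g_j\circ p_j)^{c_j}$. Choose
sets $\Omega_N$ of finite positive measure, increasing to $\{h>0\}$, on each of
which all the $\ln g_j\circ p_j$ are bounded. Let $Z_N=\int_{\Omega_N}h\dd\mu$
and $f^N=1_{\Omega_N}h/Z_N$. Then $f^N$ is admissible, and
$$\F(f^N)=\ln Z_N+\sum_{j=1}^m c_j\int_{M_j} f^N_{(p_j)}
\ln\frac{f^N_{(p_j)}}{g_j}\dd\nu_j\ \ge\ \ln Z_N\ .$$
Letting $N\to\infty$ shows that the suprema agree. The statement about
$\F(f)=D$ is the case of equality in (\ref{one}). If $Z(g_1,\dots,g_m)=e^D$, the
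relative entropies in the last display tend to $0$, so
$f^N_{(p_j)}\to g_j$ in $L^1$ by Pinsker's inequality. Since $f^N\to f$ in $L^1$,
we get $f_{(p_j)}=g_j$. For admissible $f$, the identity in (\ref{one}) now gives
$\F(f)=D$. \qed

\section{The sharp subadditivity inequality in $\R^n$}

Let $A=\{a_1,\dots,a_m\}$ be nonzero vectors in $\R^n$, and let
$c_1,\dots,c_m>0$. (Indices with $c_j=0$, which are allowed in \cite{CC}, affect
neither the inequality nor the conditions below, and may be deleted.) We identify
a random vector with its density, so that
$$\F(X)=\sum_{j=1}^mc_jS(a_j\cdot X)-S(X)\ .$$
Let $D(A,c)$ be the supremum of $\F$ over admissible $X$, and $D_{\cal G}(A,c)$
its supremum over centered Gaussian vectors. An {\em extremizer} is an admissible
$X$ with $\F(X)=D(A,c)<\infty$.

For $J\subset\{1,\dots,m\}$, write $V_J={\rm span}\{a_j: j\in J\}$ and
$c(J)=\sum_{j\in J}c_j$. The condition $c\in K_A$ means that
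\begin{equation}\label{K}
\sum_{j=1}^mc_j=n\qquad{\rm and}\qquad c(J)\le\dim V_J\quad\mbox{for every }J\ .
\end{equation}
It implies that $A$ spans $\R^n$.

\begin{thm}\label{main}
We have $D(A,c)=D_{\cal G}(A,c)$, and this constant is finite if and only if
$c\in K_A$.
\end{thm}

Three elementary facts will be used. First, if $G_C$ is the centered Gaussian
vector with covariance $C>0$, then
\begin{equation}\label{gauss}
2\F(G_C)=\ln\det C-\sum_{j=1}^mc_j\ln(a_j\cdot Ca_j)
+\Big(n-\sum_{j=1}^m c_j\Big)\ln(2\pi e)\ .
\end{equation}
Second, $S(LX)=S(X)-\ln|\det L|$ for invertible $L$. So for $\lambda_j>0$, and
with $L^{-*}=(L^*)^{-1}$, the substitution
\begin{equation}\label{change}
a_j\to\lambda_jLa_j\ ,\qquad X\to L^{-*}X
\end{equation}
changes $\F$ by a constant independent of $X$. It also preserves the numbers
$\dim V_J$. Third, if $(a_j)_{j\in B}$ is a basis, with matrix $A_B$, then for
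admissible $X$
\begin{equation}\label{basis}
\sum_{j\in B}S(a_j\cdot X)-S(X)\le-\ln|\det A_B|\ .
\end{equation}
This is (\ref{gibbs}) for the density of $A_B^*X$ and the product of its
marginals. When $A$ spans $\R^n$, each $a_j$ belongs to such a basis, so
(\ref{basis}) shows that $S(X)$ and all the $S(a_j\cdot X)$ are finite for
admissible $X$.

We proceed as follows.
\medskip

\noindent{\it Step 1:} A change of variables gives subadditivity, with modified
weights, for any decomposition of the identity.

\noindent{\it Step 2:} Scaling the vectors according to $X$ turns this into the
Gaussian comparison.

\noindent{\it Step 3:} Sorting the marginal entropies gives finiteness.
\medskip

\noindent The cases of equality are then read off from these three steps.

For Step 1 we need the change of variables formula in its standard measurable
form \cite[Theorem 263D]{F}: if $\Theta$ is injective on a measurable set
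$E\subset\R^n$ and differentiable at each point of $E$, then $\Theta(E)$ is
measurable and
$\int_{\Theta(E)}\phi=\int_E(\phi\circ\Theta)\,|\det D\Theta|$ for all
measurable $\phi\ge0$.

\begin{lm}\label{frame}
Suppose that $\sum_jc_j=n$ and $\sum_jc_j\,a_j\otimes a_j=\id$. Then for every
admissible $X$,
\begin{equation}\label{weights}
\sum_{j=1}^mc_j|a_j|^2S(a_j\cdot X)\le S(X)\ .
\end{equation}
If equality holds, there are a standard Gaussian vector $Y$ and nondecreasing
functions $q_j:\R\to\R$ such that $a_j\cdot X=q_j(a_j\cdot Y)$ almost surely, for
all $j$.
\end{lm}

\noindent{\bf Proof:} Let $\gamma$, $\Phi$ and $\sigma=-\frac12\ln(2\pi e)$ be the
density, distribution function and entropy of the standard Gaussian law on $\R$.
Let $f_j$ and $\Phi_j$ be the density and distribution function of $a_j\cdot X$.
Define $T_j=\Phi^{-1}\circ\Phi_j$ on the open interval $\{0<\Phi_j<1\}$, so that
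$Z_j=T_j(a_j\cdot X)$ is standard Gaussian. Almost surely $a_j\cdot X$ lies in
the set $E_j$ where $\Phi_j'$ exists and $\Phi_j'=f_j>0$. On $E_j$ the function
$T_j$ is strictly increasing, with $T_j'=f_j/\gamma(T_j)>0$. Hence
$\ln T_j'(a_j\cdot X)$ is integrable, and
\begin{equation}\label{logder}
\E\ln T_j'(a_j\cdot X)=S(a_j\cdot X)-\sigma\ .
\end{equation}

Put
$$\Theta(x)=\sum_{j=1}^mc_jT_j(a_j\cdot x)\,a_j\ ,\qquad Y=\Theta(X)\ .$$
On $E=\{x: a_j\cdot x\in E_j\mbox{ for all }j\}$ the map $\Theta$ is injective,
because $(\Theta(x)-\Theta(x'))\cdot(x-x')>0$ for $x\ne x'$ in $E$. At each
$x\in E$ it has derivative $H=\sum_jc_jt_j\,a_j\otimes a_j$, where
$t_j=T_j'(a_j\cdot x)$. If $e_1,\dots,e_n$ is an orthonormal eigenbasis of $H$,
the $i$th eigenvalue is $\sum_jc_j(a_j\cdot e_i)^2t_j$, a convex combination of
the $t_j$. By concavity of the logarithm, summed over $i$,
\begin{equation}\label{det}
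\sum_{j=1}^mc_j|a_j|^2\ln t_j\le\ln\det H\le n\max_j\ln t_j\ .
\end{equation}
In particular $\ln\det H(X)$ is integrable. By the change of variables formula,
$Y$ has a density $g$ such that $(g\circ\Theta)\det H$ is the density of $X$ on
$E$. With (\ref{logder}), (\ref{det}) and $\sum_jc_j|a_j|^2={\rm tr}\,\id=n$, this
gives
$$S(X)=S(Y)+\E\ln\det H(X)\ge S(Y)-n\sigma+\sum_{j=1}^mc_j|a_j|^2S(a_j\cdot X)\ .$$

It remains to see that $S(Y)\ge n\sigma$. Since $Y=\sum_jc_jZ_ja_j$,
\begin{equation}\label{square}
\sum_{j=1}^mc_jZ_j^2-|Y|^2=\sum_{j=1}^mc_j(Z_j-a_j\cdot Y)^2\ge0\ .
\end{equation}
Thus $\E|Y|^2\le n$, and (\ref{gibbs}), with $h$ the standard Gaussian density,
yields $S(Y)\ge-\frac n2\ln(2\pi)-\frac12\E|Y|^2\ge n\sigma$.

If equality holds in (\ref{weights}), then $Y$ is standard Gaussian, and
(\ref{square}) forces $Z_j=a_j\cdot Y$ almost surely. Take
$q_j(z)=\inf\{t:\Phi_j(t)\ge\Phi(z)\}$, which inverts $T_j$ on $E_j$. \qed
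\medskip

The second step is the new one.

\begin{prop}[Gaussian comparison]\label{compare}
Suppose that $A$ spans $\R^n$ and $\sum_jc_j=n$. For admissible $X$, let
$$M=\sum_{j=1}^mc_j\,e^{2S(a_j\cdot X)}\,a_j\otimes a_j\ .$$
Then $\F(X)\le\F(G_{M^{-1}})$. If equality holds, then $R=M^{-1/2}$ satisfies
\begin{equation}\label{R}
\sum_{j=1}^mc_j\,\frac{Ra_j}{|Ra_j|}\otimes\frac{Ra_j}{|Ra_j|}=\id\ .
\end{equation}
\end{prop}

\noindent{\bf Proof:} Make the substitution (\ref{change}) with
$\lambda_j=e^{S(a_j\cdot X)}$ and $L=R$. It turns $G_{M^{-1}}$ into the standard
Gaussian vector $G$, and in the new variables
$$S(a_j\cdot X)=0\quad\mbox{for all }j\ ,\qquad\sum_{j=1}^mc_j\,a_j\otimes a_j=\id\ .$$
Lemma \ref{frame} gives $\F(X)=-S(X)\le0$. By (\ref{gauss}) and $\ln t\le t-1$,
$$2\F(G)=-\sum_{j=1}^mc_j\ln|a_j|^2\ge\sum_{j=1}^mc_j(1-|a_j|^2)=0\ .$$
So $\F(X)\le0\le\F(G)$. Equality requires the new $a_j$ to be unit vectors, and
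this is (\ref{R}). \qed
\medskip

The third step is Edmonds' greedy argument \cite{Ed}, applied to the marginal
entropies. A similar argument is used for Gaussians in \cite{BCCT}.

\begin{lm}\label{greedy}
Let $c\in K_A$, and let $\delta\ge0$ be the minimum of $\dim V_J-c(J)$ over the
nonempty proper subsets $J$ (with $\delta=1$ if $m=1$). There is a finite constant
$\kappa_A$ such that for all admissible $X$,
\begin{equation}\label{coercive}
\F(X)\le \kappa_A-\delta\Big(\max_jS(a_j\cdot X)-\min_jS(a_j\cdot X)\Big)\ .
\end{equation}
If $\delta>0$, the supremum $D_{\cal G}(A,c)$ is attained.
\end{lm}

\noindent{\bf Proof:} Write $s_j=S(a_j\cdot X)$, and relabel so that
$s_1\ge\dots\ge s_m$. Let $r_k=\dim V_{\{1,\dots,k\}}$, with $r_0=0$. The indices
$B=\{k:r_k>r_{k-1}\}$ give a basis. By (\ref{basis}) and summation by parts,
\begin{eqnarray*}
\F(X)+\ln|\det A_B|&\le&\sum_{j=1}^mc_js_j-\sum_{j\in B}s_j\\
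&=&\sum_{k=1}^{m-1}(c_1+\dots+c_k-r_k)(s_k-s_{k+1})\ \le\ -\delta(s_1-s_m)\ .
\end{eqnarray*}
There are only finitely many bases, so (\ref{coercive}) follows.

Now let $\delta>0$. By (\ref{gauss}) we may take a maximizing sequence $G_C$ with
${\rm tr}\,C=1$. Along it, $\max_ja_j\cdot Ca_j$ is bounded away from $0$ because
$A$ spans, and the ratios of the numbers $a_j\cdot Ca_j$ are bounded by
(\ref{coercive}). So all these numbers are bounded away from $0$, and by
(\ref{gauss}) so is $\det C$. Any limit point of the sequence is therefore
positive definite, and is a maximizer. \qed
\medskip

\noindent{\bf Proof of Theorem \ref{main}:} If $c\in K_A$, the two constants are
equal by Proposition \ref{compare} and finite by Lemma \ref{greedy}. If
$c\notin K_A$, we check as in \cite{CC} that $D_{\cal G}(A,c)=\infty$. When
$\sum_jc_j\ne n$, take $C=\lambda\,\id$ in (\ref{gauss}). When $c(J)>\dim V_J$,
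take $C=\lambda P+(\id-P)$, where $P$ is the orthogonal projection onto $V_J$.
For $\lambda\le1$ we get $2\F(G_C)\ge(\dim V_J-c(J))\ln\lambda+{\rm const}$, which
tends to $\infty$ as $\lambda\to0$. \qed
\medskip

We turn to the cases of equality.

\begin{defi}[\cite{CC}]
Let $c\in K_A$. A nonempty set $J$ is \emph{critical} if $c(J)=\dim V_J$. The
family $A$ is \emph{totally reducible for $c$} if $\{1,\dots,m\}$ has a partition
into nonempty sets $J_1,\dots,J_k$, with $k\ge1$, such that
$\R^n=V_{J_1}\oplus\dots\oplus V_{J_k}$ and no $J_i$ has a critical proper subset.
\end{defi}

Each $J_i$ is then critical, since the inequalities $c(J_i)\le\dim V_{J_i}$ add up
to $n=n$. These notions are invariant under (\ref{change}).

\begin{thm}\label{equality}
Let $c\in K_A$. An extremizer exists if and only if $A$ is totally reducible for
$c$. In that case, let $T$ be any invertible operator for which the spaces
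$W_i=TV_{J_i}$ are mutually orthogonal. On each $W_i$ there is a positive definite
operator $R_i$, unique up to a positive multiple, such that
\begin{equation}\label{Ri}
\sum_{j\in J_i}c_j\,\frac{R_iTa_j}{|R_iTa_j|}\otimes\frac{R_iTa_j}{|R_iTa_j|}
=\id_{W_i}\ .
\end{equation}
Write $T^{-*}X=X_1+\dots+X_k$ with $X_i\in W_i$. Then $X$ is an extremizer if and
only if the $X_i$ are independent and, for each $i$,

\noindent{\rm (a)} if $\dim W_i=1$, then $X_i$ has a density of finite entropy;

\noindent{\rm (b)} if $\dim W_i\ge2$, then $X_i$ is Gaussian, with covariance a
positive multiple of $R_i^2$.

\noindent If an extremizer has finite covariance $C$, one may take $T=C^{1/2}$.
\end{thm}

We first treat the case in which (\ref{R}) holds with $R=\id$. The use of mixed
derivatives below is borrowed from \cite{CC}, where it is applied to the
logarithm of a smoothed density.

\begin{lm}\label{unit}
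Suppose that the $a_j$ are unit vectors with $\sum_jc_j\,a_j\otimes a_j=\id$. Join
two indices when the corresponding vectors are not orthogonal, and let
$I_1,\dots,I_k$ be the connected components of this graph. Let $P_i$ be the
orthogonal projection onto $V_{I_i}$.

\noindent{\rm (i)} We have $c\in K_A$, and the critical sets are exactly the
nonempty unions of components. In particular, $A$ is totally reducible for $c$.

\noindent{\rm (ii)} We have $D(A,c)=0$. An admissible $X$ is an extremizer if and
only if the $P_iX$ are independent, and $P_iX$ is Gaussian with covariance a
positive multiple of $P_i$ whenever $\dim V_{I_i}\ge2$.
\end{lm}

\noindent{\bf Proof:} Taking traces gives $\sum_jc_j=n$. If $P$ is the orthogonal
projection onto $V_J$, then
$$\dim V_J={\rm tr}\,P=\sum_{j=1}^mc_j|Pa_j|^2=c(J)+\sum_{j\notin J}c_j|Pa_j|^2\ .$$
The last sum vanishes exactly when no edge leaves $J$. Since the $V_{I_i}$ are
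mutually orthogonal and span $\R^n$, this proves (i). Note also that
$P_i=\sum_{j\in I_i}c_j\,a_j\otimes a_j$.

By Lemma \ref{frame}, $\F\le0$. If $X$ has the form described in (ii), then
$S(a_j\cdot X)=S(P_iX)/\dim V_{I_i}$ for $j\in I_i$, and $S(X)=\sum_iS(P_iX)$,
the entropies being taken on the $V_{I_i}$. Since $I_i$ is critical, $\F(X)=0$.

Conversely, let $\F(X)=0$, and take $Y$ and $q_j$ from Lemma \ref{frame}. Then
\begin{equation}\label{blocks}
P_iX=\sum_{j\in I_i}c_j\,q_j(a_j\cdot Y)\,a_j
\end{equation}
is a function of $P_iY$, so the $P_iX$ are independent. Next,
$X=\sum_lc_l\,q_l(a_l\cdot Y)\,a_l$. Take the scalar product with $a_j$. As $Y$
has a positive density, we obtain
$$\sum_{l=1}^mc_l\,q_l(a_l\cdot y)\,(a_l\cdot a_j)=q_j(a_j\cdot y)
\qquad\mbox{for almost every }y\in\R^n\ .$$
These functions are locally bounded, so we may differentiate them as
distributions on $\R^n$. The gradient of $q_l(a_l\cdot y)$ is $d_l\,a_l$, where the
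distribution $d_l=q_l'(a_l\cdot y)$ is invariant under translations by
$a_l^\perp$. Differentiating in the direction $a_{j'}$ gives
$$\sum_{l=1}^mc_l\,d_l\,(a_l\cdot a_{j'})(a_l\cdot a_j)=(a_j\cdot a_{j'})\,d_j\ .$$
The left side is symmetric in $j$ and $j'$. Hence $d_j=d_{j'}$ when
$a_j\cdot a_{j'}\ne0$, and so all the $d_j$ with $j\in I_i$ coincide.

If $\dim V_{I_i}\ge2$, this common distribution is invariant under translations
by two different hyperplanes. It is therefore a constant $\alpha$. So
$q_j(a_j\cdot y)-\alpha\,a_j\cdot y$ is almost everywhere constant for $j\in I_i$,
and (\ref{blocks}) becomes $P_iX=\alpha P_iY+{\rm const}$. Finally $\alpha\ne0$,
because $X$ has a density. \qed
\medskip

\noindent{\bf Proof of Theorem \ref{equality}:} An extremizer gives equality in
Proposition \ref{compare}, so (\ref{R}) holds for some $R$. By Lemma
\ref{unit}(i), applied to the vectors $Ra_j/|Ra_j|$, the family $A$ is totally
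reducible for $c$.

Conversely, let $A$ be totally reducible for $c$. By (\ref{change}) we may assume
that $T=\id$. The family $(a_j)_{j\in J_i}$, considered in $W_i$, satisfies
(\ref{K}) with $\delta>0$. It has an extremizer by Lemma \ref{greedy} and Theorem
\ref{main}, so Proposition \ref{compare} provides a positive definite $R_i$
satisfying (\ref{Ri}).

Take any such operators $R_i$, and let $R=R_1\oplus\dots\oplus R_k$. The
substitution $a_j\to Ra_j/|Ra_j|$, $X\to R^{-1}X$ preserves the spaces $W_i$ and
puts us in the situation of Lemma \ref{unit}. The $J_i$ are minimal critical
sets, so by part (i) they are the components. Part (ii) shows that extremizers
exist, and that they are exactly those described in the theorem.

This description holds for every choice of the $R_i$. So when $\dim W_i\ge2$, the
operator $R_i^2$ is determined up to a multiple by the covariance of $X_i$. When
$\dim W_i=1$, uniqueness up to a multiple is trivial. Lastly, for an extremizer
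$X$, the variables $v\cdot X$ and $w\cdot X$ are independent whenever $v$ and $w$
lie in different spaces $V_{J_i}$. If $X$ has finite covariance $C$, this gives
$C^{1/2}v\cdot C^{1/2}w=0$. \qed

\section{Consequences of the sharp inequality}

The applications in \cite{CC} to the Brascamp--Lieb inequality, to determinants
and to decompositions of the identity now follow at once.

\begin{cl}
Let $a_1,\dots,a_m$ be nonzero vectors in $\R^n$, and let $c\in K_A$ have positive
entries.

\noindent{\rm (i)} For $p_j(x)=a_j\cdot x$ and Lebesgue measures, the best
constant in (\ref{bl}) is $e^{D(A,c)}$, and it can be computed with centered
Gaussian functions. Among the probability densities $g_j$ for which
$e^{-D(A,c)}\prod_jg_j(a_j\cdot x)^{c_j}$ is an admissible density, equality holds
exactly for the marginals of the extremizers in Theorem \ref{equality}.

\noindent{\rm (ii)} Every linear map $T$ of $\R^n$ satisfies
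$|\det T|\le e^{D(A,c)}\prod_j|Ta_j|^{c_j}$, and the constant is sharp.

\noindent{\rm (iii)} An invertible $R$ satisfying (\ref{R}) exists if and only if
$A$ is totally reducible for $c$. It can then be taken positive definite.
\end{cl}

\noindent{\bf Proof:} For (i), combine Theorems \ref{dual} and \ref{main}, and
apply (\ref{one}) to centered Gaussian densities, whose marginals are centered
Gaussians. For (ii), we may assume that $T$ is invertible; take $C=T^*T$ in
(\ref{gauss}) and use Theorem \ref{main}. In (iii), necessity is Lemma
\ref{unit}(i). For sufficiency, apply Proposition \ref{compare} to an
extremizer. \qed

\end{document}
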